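# A single potential for online and batch proximal learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Do, Le and Foo showed that projected subgradient descent with balanced proximal regularization has regret at most twice the best bound obtainable by tuning the regularization in hindsight. The existing proofs have two stages. A telescoping argument bounds the regret by the total regularization, and a separate result, proved by induction or by splitting the rounds at a threshold, bounds that total.

We give a one-stage proof. Adding a scalar square to the usual potential cancels the cost of regularization in every round, so the theorem follows from one telescoping sum, with no lemmas and no cases. The proof also halves one of the two coefficients in the original bound, after which neither can be lowered on its own. The same square yields a proof, without duality, of the convergence theorem for the proximal bundle method.

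## 1. Introduction

Suppose that a learner meets convex losses $f_1,\dots,f_T$, such as the regularized hinge losses of a linear SVM, and answers each with a projected subgradient step on a ball $S$ of radius $R$:

$$\mathbf w_{t+1}=\Pi_S\Big[\mathbf w_t-\frac{\mathbf g_t}{\lambda_{1:t}+\tau_{1:t}}\Big].\tag{1}$$

Here $\lambda_{1:t}$ is the curvature supplied by the losses so far, and $\tau_{1:t}$ is curvature added by the learner. The main theorem of (Do et al., 2009), their Theorem 1, concerns an online rule for choosing $\tau_t$. It states that if $\|\mathbf g_t\|\le G_t$, then for every $\mathbf u\in S$,

$$\sum_{t=1}^T\big(f_t(\mathbf w_t)-f_t(\mathbf u)\big)\le\min_{\theta_1,\dots,\theta_T\ge0}\ \sum_{t=1}^T\Big[4R^2\theta_t+\frac{G_t^2}{\lambda_{1:t}+\theta_{1:t}}\Big].\tag{2}$$

The original proof modifies the losses, applies a regret lemma for strongly convex games, and then invokes Lemma 3.1 of (Bartlett et al., 2008), which is proved by induction. That induction was later reused for bandit problems (Luo et al., 2022).

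The simplest earlier proof we know, and the closest to ours, is in Section 3.2 of (Orseau & Hutter, 2021), where the same step sizes are derived without modifying the losses. In our notation, it first bounds the regret by $4R^2\tau_{1:T}$. It then applies an *isotuning* theorem: if $x_0=0$ and $x_t=x_{t-1}+h_t(x_t)$ with each $h_t$ nonnegative and nonincreasing, then $x_T\le c+\sum_t h_t(c)$ for every $c>0$. One proves this by cutting the rounds at the last time that $x_t\le c$.

In this paper, we remove the second stage. The standard potential measures the squared distance from the iterate to a comparator $\mathbf u$. We also measure the squared distance from $\tau_{1:t}$ to a comparator $c$. When the two squares are expanded, the cost $4R^2\tau_t$ appears with opposite signs, so the total $\tau_{1:T}$ never has to be estimated. The complete proof of (2), with $2R^2$ in place of $4R^2$, is in Section 3.1. The later sections give consequences and are not needed for it.

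## 2. Preliminaries

We keep the notation of (Do et al., 2009). Norms are Euclidean, $x_{1:t}:=\sum_{i=1}^t x_i$, and empty sums are zero. The set $S\subset\mathbb R^n$ is the closed ball of radius $R>0$ about the origin. The Euclidean projection $\Pi_S$ does not increase the distance to any point of $S$.

A convex function $f:\mathbb R^n\to\mathbb R$ is $\lambda$-*strongly convex* if, for all $\mathbf w,\mathbf u$ and all $\mathbf g\in\partial f(\mathbf w)$,

$$\mathbf g^{\mathsf T}(\mathbf u-\mathbf w)+\frac\lambda2\|\mathbf u-\mathbf w\|^2\le f(\mathbf u)-f(\mathbf w).\tag{3}$$

In round $t$ of the online game, the learner plays $\mathbf w_t\in S$ and then receives a $\lambda_t$-strongly convex loss $f_t$, where $\lambda_t\ge0$. The *regret* against $\mathbf u$ is the left side of (2). The losses and the numbers $\lambda_t,G_t$ may depend on the learner's moves.

## 3. Online proximal learning

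Algorithm 1 restates Algorithm 2 of (Do et al., 2009). Write $\sigma_t:=\lambda_{1:t}+\tau_{1:t}$. The algorithm takes $\tau_t$ to be the nonnegative solution of the *balance equation*

$$4R^2\tau_t\,\sigma_t=G_t^2.\tag{4}$$

> **Algorithm 1** Balanced subgradient descent (Do et al., 2009)
>
> Start from $\mathbf w_1=\mathbf 0$. For $t=1,\dots,T$:
> 1. Observe $f_t$ and $\lambda_t$. Take $\mathbf g_t\in\partial f_t(\mathbf w_t)$ and a bound $G_t\ge\|\mathbf g_t\|$.
> 2. Solve (4), that is, put $\tau_t=\frac12\big(\sqrt{(\sigma_{t-1}+\lambda_t)^2+G_t^2/R^2}-\sigma_{t-1}-\lambda_t\big)$.
> 3. Move to $\mathbf w_{t+1}=\Pi_S[\mathbf w_t-\mathbf g_t/\sigma_t]$.

The first step is defined only if $\lambda_1+G_1>0$, which we assume. Then $\sigma_t>0$ for all $t\ge1$. A choice of $\theta_1,\dots,\theta_T$ that produces a zero denominator in (2) has value $+\infty$.

### 3.1. The regret bound

**Theorem 1.** *For every $\mathbf u\in S$ and every $c>0$, Algorithm 1 satisfies*

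$$\sum_{t=1}^T\big(f_t(\mathbf w_t)-f_t(\mathbf u)\big)\le 2R^2c+\sum_{t=1}^T\frac{G_t^2}{\lambda_{1:t}+c}.\tag{5}$$

*In particular, (2) holds, even with $2R^2$ in place of $4R^2$.*

*Proof.* The potential is $X_t+Y_t$, where

$$X_t:=\frac{\sigma_t}2\|\mathbf w_{t+1}-\mathbf u\|^2,\qquad Y_t:=\frac{2R^2(\tau_{1:t}-c)^2}{\lambda_{1:t}+c}.$$

Drop the projection and expand the first square, using $\sigma_t=\sigma_{t-1}+\tau_t+\lambda_t$:

$$X_t\le X_{t-1}+\frac{\tau_t}2\|\mathbf w_t-\mathbf u\|^2+\frac{G_t^2}{2\sigma_t}+\Big[\mathbf g_t^{\mathsf T}(\mathbf u-\mathbf w_t)+\frac{\lambda_t}2\|\mathbf u-\mathbf w_t\|^2\Big].\tag{6}$$

By $\|\mathbf w_t-\mathbf u\|\le2R$, (4) and (3), this gives

$$X_t\le X_{t-1}+4R^2\tau_t-\big(f_t(\mathbf w_t)-f_t(\mathbf u)\big).\tag{7}$$

For the second square, use $x^2\le(x-\tau_t)^2+2\tau_tx$ at $x=\tau_{1:t}-c$, together with $\lambda_t\ge0$:

$$Y_t\le Y_{t-1}+4R^2\tau_t\,\frac{\tau_{1:t}-c}{\lambda_{1:t}+c}=Y_{t-1}-4R^2\tau_t+\frac{G_t^2}{\lambda_{1:t}+c}.\tag{8}$$

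The equality is (4), since $\tau_{1:t}-c=\sigma_t-(\lambda_{1:t}+c)$. Add (7) and (8) and sum over $t$. As $X_0+Y_0=2R^2c$ and $X_T+Y_T\ge0$, we obtain (5).

For (2), let $c\downarrow\theta_{1:T}$ and use $c\ge\theta_{1:t}$ in each denominator. ∎

Inequality (6) is the standard calculation of (Zinkevich, 2003), (Hazan et al., 2007) and (Bartlett et al., 2008). Applying it directly to the unmodified losses follows (Orseau & Hutter, 2021). When every $\lambda_t$ is zero, (8) amounts to telescoping $\tau_{1:t}^2$, a device familiar from the analysis of AdaHedge (de Rooij et al., 2014). What we add is to center that square at $c$ and divide it by $\lambda_{1:t}+c$, which makes the cancellation work for arbitrary curvatures.

### 3.2. Choosing the comparator

The algorithm does not depend on $c$, so $c$ may be chosen after the game. This recovers Theorem 2 and Corollaries 2 and 3 of (Do et al., 2009), with equal or smaller constants.

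**Corollary 1.** *Suppose that $\lambda_t=\lambda>0$ and $G_t=G>0$ for all $t$. For every $c>0$, the regret of Algorithm 1 is at most*

$$2R^2c+\frac{G^2}\lambda\Big[\frac1{1+c/\lambda}+\log\frac{T+c/\lambda}{1+c/\lambda}\Big].$$

*It is also at most $\min\big\{\frac{G^2}{\lambda}(1+\log T),\ 2\sqrt2\,RG\sqrt T\big\}$.*

*Proof.* For the displayed bound, estimate the terms $t\ge2$ of (5) by $\int_1^T G^2(\lambda x+c)^{-1}dx$. Letting $c\downarrow0$ gives the logarithmic bound. For the last bound, discard $\lambda_{1:t}$ in (5) and take $c=G\sqrt{T/2}/R$. ∎

Footnote 3 of (Do et al., 2009) observes that (2), with coefficients $(4,1)$, cannot be compared directly with the bound quoted there from (Bartlett et al., 2008), which has the same form with coefficients $(3,2)$. Theorem 1 has coefficients $(2,1)$, so it improves on both.

### 3.3. Tightness of the constants

Neither coefficient in (5) can be lowered while the other is kept.

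**Proposition 1.** *Let $\alpha,\beta\ge0$. Suppose that in every game and for every $c>0$, the regret of Algorithm 1 is at most $\alpha R^2c+\beta\sum_tG_t^2/(\lambda_{1:t}+c)$. Then $\beta\ge1$ and $\alpha\beta\ge2$.*

*Proof.* Take $n=1$, $R=u=\frac12$, $\lambda_1=1$, and $\lambda_t=0$ for $t>1$. Fix $K>1$ and a positive integer $m$, and put $h=1/(2m)$. Use the losses $f_t(w)=\frac{\lambda_t}2w^2+g_tw$ with $|g_t|=G_t=h(1-h^2)^{-t}$. Then (4) is solved by $\sigma_t=(1-h^2)^{-t}$ and $\tau_t=h^2\sigma_t$ for $t\geq1$, so every step has length $h$.

Choose the signs of the $g_t$ so that the iterate walks to $-\frac12$, makes $\lceil2m^2\log K\rceil$ round trips to $-\frac12+h$, and then walks to $u$. No projection is needed, (3) and (6) are equalities, and $X_0=X_T=0$. The regret therefore equals

$$\sum_{t=1}^T\frac{\tau_t}2\big(1+|w_t-u|^2\big).$$

Let $m\to\infty$. Then $\sigma_T\to K$ and $\tau_{1:T}\to K-1$. The $3m$ walking rounds contribute $O(1/m)$ to $\tau_{1:T}$, and in all other rounds $1-h\le|w_t-u|\le1$. So the regret tends to $K-1$, while $\sum_tG_t^2=(\sigma_T^2-1)/(2-h^2)\to(K^2-1)/2$. Hence

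$$K-1\le\frac{\alpha c}4+\frac{\beta(K^2-1)}{2(1+c)}.$$

Letting $c\downarrow0$, dividing by $K-1$ and letting $K\downarrow1$ gives $\beta\ge1$. Setting $c=xK$ and letting $K\to\infty$ gives $1\le\alpha x/4+\beta/(2x)$ for all $x>0$. The infimum of the right side is $\sqrt{\alpha\beta/2}$, so $\alpha\beta\ge2$. ∎

## 4. Batch proximal learning

We now turn to a single objective $f(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\ell(\mathbf w)$ with minimizer $\mathbf w^*$, where $\lambda>0$ and $\ell:\mathbb R^n\to[0,\infty)$ is convex. Given subgradients $\mathbf a_i\in\partial\ell(\mathbf w_i)$, define

$$\mathcal P_t(\mathbf w):=\frac\lambda2\|\mathbf w\|^2+\max\Big(0,\ \max_{i\le t}\big[\ell(\mathbf w_i)+\mathbf a_i^{\mathsf T}(\mathbf w-\mathbf w_i)\big]\Big),$$

$$\mathcal P'_t(\mathbf w):=t\,\mathcal P_t(\mathbf w)+\sum_{i=1}^t\frac{\tau_i}2\|\mathbf w-\mathbf w_i\|^2.$$

Nonnegativity of $\ell$ makes $\mathcal P_t$ a lower bound on $f$, as the method requires. Algorithm 2 restates Algorithm 4 of (Do et al., 2009), where the same minimizer is computed through a dual quadratic program.

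> **Algorithm 2** Balanced bundle method (Do et al., 2009)
>
> Start from $\mathbf w_1=\mathbf 0$. For $t=1,\dots,T$:
> 1. Take $\mathbf a_t\in\partial\ell(\mathbf w_t)$ and a bound $A_t\ge\|\mathbf a_t\|$.
> 2. Solve (4) for $\tau_t$, with $\lambda_t=\lambda$ and $G_t=\lambda R+A_t$.
> 3. Let $\mathbf w_{t+1}$ minimize $\mathcal P'_t$ over $\mathbb R^n$.

The original analysis tracks the growth of the dual objective. We replace it with the usual primal argument for follow-the-regularized-leader with proximal terms (McMahan & Streeter, 2010; McMahan, 2017).

**Lemma 1.** *Suppose that $\|\mathbf w_t\|\le R$ for $t=1,\dots,N$. Then for every $\mathbf u\in\mathbb R^n$,*

$$\sum_{t=1}^N\big(f(\mathbf w_t)-f(\mathbf u)\big)\le2R^2\tau_{1:N}+\sum_{t=1}^N\frac{\tau_t}2\|\mathbf u-\mathbf w_t\|^2-\frac{\sigma_N}2\|\mathbf u-\mathbf w_{N+1}\|^2.$$

*Proof.* Put $\mathcal P'_0:=0$ and $M_t:=\min\mathcal P'_t$. Since $\mathcal P'_t$ is $\sigma_t$-strongly convex,

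$$\mathcal P'_t(\mathbf w)\ge M_t+\frac{\sigma_t}2\|\mathbf w-\mathbf w_{t+1}\|^2.\tag{9}$$

The models $\mathcal P_t$ increase with $t$, so $\mathcal P'_t(\mathbf w)\ge\mathcal P'_{t-1}(\mathbf w)+\mathcal P_t(\mathbf w)+\frac{\tau_t}2\|\mathbf w-\mathbf w_t\|^2$. Apply (9) to the first term and keep only the newest plane in the second. With $\mathbf g_t:=\lambda\mathbf w_t+\mathbf a_t$, which has norm at most $G_t$, we get

$$\mathcal P'_t(\mathbf w)\ge M_{t-1}+f(\mathbf w_t)+\mathbf g_t^{\mathsf T}(\mathbf w-\mathbf w_t)+\frac{\sigma_t}2\|\mathbf w-\mathbf w_t\|^2\ge M_{t-1}+f(\mathbf w_t)-\frac{G_t^2}{2\sigma_t}.$$

By (4), $f(\mathbf w_t)\le M_t-M_{t-1}+2R^2\tau_t$. Sum over $t$, and bound $M_N$ using (9) at $\mathbf w=\mathbf u$ and $\mathcal P_N\le f$. ∎

The next statement is Theorem 5 of (Do et al., 2009).

**Theorem 2.** *Suppose that $\|\mathbf w_t\|\le R$ and $A_t\le A$ for $t=1,\dots,T$, and put $G:=\lambda R+A$. Then Algorithm 2 satisfies*

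$$\min_{1\le t\le T}f(\mathbf w_t)-f(\mathbf w^*)\le\frac{G^2(1+\log T)}{\lambda T}.$$

If $\|\mathbf w^*\|\le R$, this is immediate: Lemma 1 bounds the total suboptimality by $4R^2\tau_{1:T}$, and (4) gives $4R^2\tau_t\le G^2/(\lambda t)$. However, the stated hypotheses constrain only the iterates, and the intermediate Proposition 3 of (Do et al., 2009) can fail when $\|\mathbf w^*\|>R$.¹ The final value of $Y_t$, which we discarded in proving Theorem 1, pays for a distant optimum.

*Proof.* Write $H_N:=\sum_{t=1}^N1/t$. For $T\ge2$, put $N=T-1$, $s=\tau_{1:N}$ and $r=\|\mathbf w^*-\mathbf w_T\|$. Since $\|\mathbf w^*-\mathbf w_t\|\le r+2R$ and $\sigma_N=\lambda N+s$, Lemma 1 gives

$$\sum_{t=1}^N\big(f(\mathbf w_t)-f(\mathbf w^*)\big)\le4R^2s+2Rsr-\frac{\lambda N}2r^2\le4R^2s+\frac{2R^2s^2}{\lambda N}\le\frac{G^2}\lambda H_N.$$

The middle step maximizes over $r$. The last step is (8), summed over $t\le N$, in the limit $c\downarrow0$. That inequality applies here because it uses only (4) and $\lambda_t\ge0$.

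It remains to pass from $T-1$ to $T$. Let $\mu:=\frac\lambda{G^2}\big(\min_{t\le T}f(\mathbf w_t)-f(\mathbf w^*)\big)$. We have shown $(T-1)\mu\le H_{T-1}$, which also holds for $T=1$. Thus

$$T\mu-\log T\le(H_{T-1}-\log T)+\mu,$$

and it suffices to bound the right side by $1$. The term in parentheses increases with $T$ to Euler's constant, which is below $0.58$.

- For $T\ge7$, we have $\mu\le H_{T-1}/(T-1)\le H_6/6<0.41$.
- For $T\le6$, the term in parentheses is at most $H_5-\log6<\frac12$. Also $\mu\le\frac12$, because (3) gives $f(\mathbf w_1)-f(\mathbf w^*)\le\|\mathbf g_1\|^2/(2\lambda)$. ∎

¹ Take $n=T=\lambda=A_1=1$, $\ell(w)=|w-1|$ and $R=0.1$. Then $\tau_1<5.1$, so that proposition gives the bound $4R^2\tau_1<0.21$, whereas $f(0)-f(w^*)=\frac12$.

## 5. Discussion

The regret bound of (Do et al., 2009) needs only one technique: expanding a square and telescoping. Compared with the original proof, ours dispenses with the modified losses, the imported regret lemma and the inductive balancing lemma.

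Compared with (Orseau & Hutter, 2021), the gain is smaller, and it lies in structure rather than length. Their argument, specialized to this problem, takes about as many lines as ours, and their theorem covers many other tuning rules. Ours needs no separate result about the tuning recursion and treats every round alike. It also reaches the tight coefficient $2R^2$, where the isotuning inequality gives $4R^2$, and it supplies the remainder used in Theorem 2.

Other tuning rules have been compared with the best choice in hindsight by different means, including dyadic decompositions (Ito et al., 2024) and be-the-leader arguments (Charikar et al., 2026). We do not know whether those analyses admit a similar potential. We have also not revisited the stochastic SVM results of (Do et al., 2009), their Theorems 3 and 4, which take a regret bound as input.
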